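\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{A robust characterization of geometric water rights in rivers with tributaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mart\'{\i}nez and Moreno-Ternero showed that three invariance axioms characterize the geometric rules for assigning water rights on a linear river. We strengthen their theorem in two ways. The river may be any finite tree draining to one mouth, and the axioms need only hold up to a fraction $\eps$ of the natural flow. A rule is then within $3h\eps$ of a geometric rule, where $h$ is the length of the basin, and linear dependence on $h$ is unavoidable. If a monotonicity axiom, redundant in the exact theorem, also holds up to $\eps$, then the distance is at most $14\sqrt{s\eps}$, where $s$ is the Horton--Strahler order. Under these four approximate axioms we determine the worst-case distance, up to universal constant factors, for every basin of length at least two. On a linear river with $n\ge3$ agents it is of order $\min\{n\eps,\sqrt{\eps}\}$.
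\end{abstract}

\newpage

\section{Introduction}

Agreements on the use of a shared river are negotiated, and they seldom follow a principle to the letter. The 1909 Boundary Waters Treaty, for instance, violates scale invariance, as \cite{MM26b} point out. An axiomatic characterization says nothing about a rule that violates one of its axioms, however slightly. This matters along a river, where each agent passes water to the next and small departures may build up.

This paper studies that issue for the \emph{geometric rules}. Under such a rule, each agent keeps a fixed, agent-specific share of the water that reaches it and releases the rest. \citet[Theorem 1]{MM26a} characterize these rules on a linear river by three axioms. \emph{Scale invariance} makes the unit of measurement irrelevant. \emph{Upstream invariance} shields an agent from changes in the inflows below it. \emph{Partial-implementation invariance} requires that, once the upstream agents have been served, reapplying the rule to the remaining water confirms the other awards.

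We allow the river to have any finite tree of tributaries, and we allow the axioms to fail. The \emph{defect} of a rule with respect to an axiom is its largest violation at a border, as a fraction of the water that would cross that border if nobody withdrew any. Distances between rules are measured on the same scale.

Our first result is that the distance from any rule to the geometric family is at most $h$ times the sum of its three defects. Here $h$ is the largest number of borders that water crosses on its way to the mouth. The theorem of Mart\'{\i}nez and Moreno-Ternero is the case of a linear river and zero defects. On no basin can the factor $h$ be lowered below $h-1$. On a long river, a rule can nearly satisfy all three axioms and still be far from every geometric rule.

Our main result shows that one more axiom changes this. \emph{Flow monotonicity} says that if the natural flow weakly increases everywhere, no sub-basin receives less in total. The exact axioms imply it, but their approximate versions do not. When all four defects are at most $\eps$, the distance is at most $14\sqrt{s\eps}$, whatever the number of agents. Here $s$ is the Horton--Strahler order, the usual measure of branching in hydrology, which is $1$ for a linear river. We also determine the worst case on each basin with $h\ge2$. A one-line recursion defines numbers $\kappa_\theta$ that run from $\kappa_0=h$ to $\kappa_1=s$. Up to universal constant factors, the worst-case distance is the largest $\theta\in[0,1]$ such that $\theta\le\eps\kappa_\theta$.

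Section 2 sets out the model, and Section 3 states the results. Section 4 applies them to the Nile, which is not a linear river. Section 5 discusses related work. The proofs are in the Appendix.

\section{The model}

A \textbf{basin} is a set of \textbf{agents} $N=\{1,\dots,n\}$, $n\ge2$, in which each $i\ne n$ discharges into one \textbf{successor} $i^+>i$. Agent $n$ is the \textbf{mouth}. The basin is \textbf{linear} if $i^+=i+1$ for each $i\neq n$. Let $P(k)=\{j:j^+=k\}$ be the set of \textbf{predecessors} of $k$. An agent with no predecessors is a \textbf{headwater}.

Let $D(i)=\{i,i^+,\dots,n\}$ be the course from $i$ to the mouth, and let $U(k)=\{j:k\in D(j)\}$ be the \textbf{sub-basin} of $k$. For $j\in U(k)$, the path $[j,k]=D(j)\cap U(k)$ is a \textbf{reach}. The \textbf{length} of the basin is $h=\max_i|D(i)|-1$.

A \textbf{profile of inflows} is a vector $e\in\mathbb{R}^n_+$. We write $\one_j$ for the profile with one unit at $j$ and nothing elsewhere. The \textbf{natural flow} at $k$ is $E_k(e)=\sum_{j\in U(k)}e_j$. A \textbf{rule} is a mapping $R:\mathbb{R}^n_+\to\mathbb{R}^n_+$ such that, for all $e$ and $k$,
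$$
A_k(e):=\sum_{j\in U(k)}R_j(e)\le E_k(e),
$$
with equality when $k=n$. No continuity is assumed. The \textbf{outflow} and the \textbf{disposable inflow} of $k$ are
$$
y_k(e)=E_k(e)-A_k(e),\qquad d_k(e)=e_k+\sum_{j\in P(k)}y_j(e).
$$
Thus $0\le y_k\le E_k$ and $R_k=d_k-y_k$. A rule can be defined from the headwaters down, by giving each $k\ne n$ an amount in $[0,d_k]$ and giving $d_n$ to the mouth.

\subsection{Rules}

On a linear basin, the following are the multi-parameter geometric rules of \cite{MM26a}.

\medskip
\textbf{Geometric rule} $R^\alpha$, for $\alpha\in[0,1]^{n-1}\times\{1\}$. Each agent $k$ receives the share $\alpha_k$ of its disposable inflow.
\medskip

The outflows of $R^\alpha$ are linear in $e$:
\begin{equation}\label{geo}
y^\alpha_k(e)=\sum_{j\in U(k)}e_jB(j,k),\qquad\text{where } B(j,k)=\prod_{l\in[j,k]}(1-\alpha_l).
\end{equation}

The \textbf{distance} $\Delta(R,R^\alpha)$ is the smallest $c\ge0$ such that
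$$
|y_k(e)-y^\alpha_k(e)|\le c\,E_k(e)\qquad\text{for all $e$ and $k$}.
$$
It is at most $1$. It also controls individual awards, because $R_k=d_k-y_k$ gives $|R_k(e)-R^\alpha_k(e)|\le2cE_k(e)$. We put $\Delta(R)=\min_\alpha\Delta(R,R^\alpha)$. The minimum exists since, by \eqref{geo}, the distance is continuous in $\alpha$. Hence $\Delta(R)=0$ if and only if $R$ is geometric.

\subsection{Axioms}

On a linear basin, the first three axioms are exactly those of \cite{MM26a}.

\medskip
\textbf{Scale invariance}. $R(\rho e)=\rho R(e)$ for all $e$ and all $\rho\ge0$.

\medskip
\textbf{Upstream invariance}. If $e$ and $e'$ differ only at $i$, then $R_k(e)=R_k(e')$ for all $k\in U(i)\setminus\{i\}$.
\medskip

This axiom does not restrict how one tributary affects a parallel one.

Suppose next that the agents outside $D(i)$ have been served, and that what they release is credited to the agents into which they discharge. The \textbf{residual profile} $e^{(i)}$ is zero outside $D(i)$, and
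$$
e^{(i)}_l=e_l+\sum_{j\in P(l)\setminus D(i)}y_j(e)\qquad\text{for }l\in D(i).
$$
Note that $E_k(e^{(i)})\le E_k(e)$ for all $k$.

\medskip
\textbf{Partial-implementation invariance}. $R_k(e)=R_k(e^{(i)})$ for all $e$, all $i$ and all $k\in D(i)$.
\medskip

The last axiom says that no sub-basin loses when every feasibility constraint is relaxed.

\medskip
\textbf{Flow monotonicity}. If $E_j(e)\le E_j(e')$ for all $j$, then $A_k(e)\le A_k(e')$ for all $k$.
\medskip

The \textbf{defects} $\eps_{SI},\eps_{UI},\eps_{PI},\eps_{FM}$ of a rule are the smallest nonnegative numbers for which the following inequalities always hold:
\begin{align}
|y_k(\rho e)-\rho y_k(e)|&\le\eps_{SI}\,\rho E_k(e)&&\text{if }\rho\ge0,\tag{SI}\\
|y_k(e)-y_k(e')|&\le\eps_{UI}\,E_k(e)&&\text{if $e,e'$ differ only on }D(k)\setminus\{k\},\tag{UI}\\
|y_k(e)-y_k(e^{(i)})|&\le\eps_{PI}\,E_k(e)&&\text{if }k\in D(i),\tag{PI}\\
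A_k(e)-A_k(e')&\le\eps_{FM}\,E_k(e')&&\text{if }E_j(e)\le E_j(e')\text{ for all }j.\tag{FM}
\end{align}
Each defect lies in $[0,1]$, and it vanishes if and only if the corresponding axiom holds. For (SI) and (UI), this follows from $y_k=E_k-A_k$ and $R_k=d_k-y_k$, changing one inflow at a time in the case of (UI). For (PI), it follows from the identity
$$
y_k(e)-y_k(e^{(i)})=\sum_{l\in[i,k]}\bigl(R_l(e^{(i)})-R_l(e)\bigr).
$$

\section{The results}

\subsection{The characterization and its error}

We begin with the three invariance axioms.

\begin{theorem}\label{t1}
The following statements hold on every basin.
\begin{itemize}
\item[(a)] For every rule $R$,
$$
\tfrac13\max\{\eps_{SI},\eps_{UI},\eps_{PI},\eps_{FM}\}\le\Delta(R)\le h\,(\eps_{SI}+\eps_{UI}+\eps_{PI}).
$$
\item[(b)] For every $\eps\in(0,\frac12)$, there is a rule with $\eps_{SI}=\eps_{UI}=0$, $\eps_{PI}\le\eps$ and
$$
\Delta(R)\ge\tfrac12\bigl(1-(1-2\eps)^{h-1}\bigr).
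$$
\end{itemize}
\end{theorem}

Letting $\eps\to0$ in (b) shows that the factor $h$ in (a) cannot be replaced by any number below $h-1$. With zero defects, (a) extends Theorem 1 of \cite{MM26a} to all basins.

\begin{corollary}\label{c1}
On every basin, the geometric rules are the only rules satisfying scale invariance, upstream invariance and partial-implementation invariance. They satisfy all three, as well as flow monotonicity.
\end{corollary}

\subsection{Flow monotonicity}

Let $\omega(\eps)$ be the supremum of $\Delta(R)$ over the rules, on the given basin, whose four defects are all at most $\eps$. To evaluate it, we introduce a family of numbers attached to the basin.

Fix $\theta\in[0,1]$ and proceed from the headwaters down. For an agent $k$, let $u\ge v$ be the two largest of the numbers $\kappa_\theta(j)$, $j\in P(k)$. They are counted with multiplicity, and missing values are set to zero. Define
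\begin{equation}\label{kappa}
\kappa_\theta(k)=\max\{u,\;1+(1-\theta)u+\theta v\},\qquad\kappa_\theta=\max_{k\ne n}\kappa_\theta(k).
\end{equation}
Headwaters have value $1$. When $\theta=0$, the value rises by one at each step, so $\kappa_0=h$. When $\theta=1$, it rises by one only where two branches of equal, maximal value meet. This is the stream order of \cite{Horton} and \cite{Strahler}, and we call $s=\kappa_1$ the \textbf{order} of the basin.\footnote{The mouth is left out of the maximum because its outflow is always zero.}

The expression for $\kappa_\theta(k)$ is nondecreasing in $u$ and $v$, and nonincreasing in $\theta$. By induction, $\kappa_\theta$ is continuous and nonincreasing in $\theta$. For $\eps>0$, let
$$
\theta^*(\eps)=\max\{\theta\in[0,1]:\theta\le\eps\kappa_\theta\}.
$$
This is $1$ if $s\eps\ge1$. Otherwise it is the unique solution of $\theta=\eps\kappa_\theta$. Our main result is the following.

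\begin{theorem}\label{t2}
Let $\eps\in(0,1]$.
\begin{itemize}
\item[(a)] On every basin, $\omega(\eps)\le22\eps\kappa_\theta+2\theta$ for all $\theta\in(0,1]$.
\item[(b)] On every basin with $h\ge2$,
$$
\tfrac1{96}\,\theta^*(\eps)\le\omega(\eps)\le24\,\theta^*(\eps).
$$
The lower bound holds even among continuous rules that satisfy scale invariance, upstream invariance and flow monotonicity exactly.
\end{itemize}
\end{theorem}

The next result gives explicit consequences.

\begin{theorem}\label{t3}
Let $\eps\in(0,1]$.
\begin{itemize}
\item[(a)] On every basin of order $s$, $\omega(\eps)\le14\sqrt{s\eps}$. For each integer $s$ with $1\le s\le1/\eps$, some basin of order $s$ has $\omega(\eps)\ge\frac1{192}\sqrt{s\eps}$.
\item[(b)] On the linear basin with $n\ge3$ agents,
$$
\tfrac1{192}\min\{(n-1)\eps,\sqrt\eps\}\le\omega(\eps)\le14\min\{(n-1)\eps,\sqrt\eps\}.
$$
\end{itemize}
\end{theorem}

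Say that a list of axioms is \emph{uniformly robust} on a class of basins if, for each $\eta>0$, there is $\eps>0$ with the following property: on every basin in the class, every rule whose defects for those axioms are at most $\eps$ has $\Delta(R)\le\eta$.

\begin{corollary}\label{c2}
The three invariance axioms are uniformly robust on a class of basins if and only if the lengths of those basins are bounded. Together with flow monotonicity, they are uniformly robust if and only if the orders are bounded.
\end{corollary}

\section{Application. The Nile River}

\cite{MM26a} represent the Nile by six countries. One branch runs through Tanzania, Uganda and South Sudan into Sudan. A second runs from Ethiopia into Sudan, which discharges into Egypt. They adapt their rules to this confluence, but their characterization does not cover it. Corollary \ref{c1} does.

For this basin, \eqref{kappa} gives $\kappa_\theta=4-5\theta+4\theta^2-\theta^3$, so $h=4$ and $s=2$. Suppose the three invariance defects of an agreement add up to $1\%$. By Theorem \ref{t1}, one geometric rule then reproduces the flow across every border to within $4\%$ of the natural flow, for all profiles of inflows.

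Suppose instead that rights are assigned to districts, so that each country becomes a chain of agents. If the length reaches $201$, a defect of $1\%$ is compatible with a distance above $49\%$, by Theorem \ref{t1}(b). The order, however, is still $2$. If all four defects are at most $\eps$, the distance is therefore at most $20\sqrt\eps$, however fine the subdivision. We have not optimized the constants, and this last bound is informative only for $\eps<1/400$.

\section{Discussion}

The axiomatic study of river sharing goes back to \cite{AS}. The model of rights used here is due, for linear rivers, to \cite{MM24}. Partial-implementation invariance comes from the work of \cite{DTT} on claims problems.

The closest result to ours is Theorem 1 of \cite{MM26a}. The upper bound in our Theorem \ref{t1} follows their reduction to profiles with a single inflow, and keeps track of the errors. That reduction incurs one error per agent, so it cannot give Theorem \ref{t2}. There we choose the parameters differently and treat a whole reach at a time.

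Geometric rules were characterized for revenue sharing in hierarchies by \cite{Hougaard}, who use variable-population axioms and also treat trees. \cite{Algaba} characterize them on a doubly infinite line of generations, with an additional continuity axiom. \cite{MM26b} characterize geometric rules for pollution permits on a line, and describe how to adapt the rules to other networks. These characterizations assume that the axioms hold exactly.

The question of whether an approximate solution of a functional equation is near an exact one goes back to Ulam and to \cite{Hyers}. In economic theory, it has been studied by \cite{BB} for Nash equilibrium and by \cite{CE} for models of individual choice, among others. Our Lemma \ref{single} is a result of this type for an ordered version of Sincov's multiplicative equation; \cite{Fechner} studies the unordered version. Other variants of the Horton--Strahler order appear in \cite{BDR}. The partition in Lemma \ref{part} refines a decomposition into main branches, in the spirit of the heavy paths of \cite{ST}.

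Our basins are finite and never split. In a delta, the awards need not determine the flow in each channel, so the residual profile and the distance would need new definitions. We do not treat that case.

\section{Appendix. Proofs of the results}

We start by writing the error at a border as a sum of local errors. Given a rule $R$, a vector $\alpha$, a profile $e$ and a reach $[t,b]$, let
$$
\xi(t,b)=y_b(e)-\sum_{l\in[t,b]}e^{(t)}_lB(l,b).
$$
We use the convention $B(k^+,k)=1$, and we write $E_k$ for $E_k(e)$ when $e$ is fixed.

\begin{lemma}\label{tele}
If $k\ne n$ and $\mathcal Q$ is a partition of $U(k)$ into reaches, then
$$
y_k(e)-y^\alpha_k(e)=\sum_{[t,b]\in\mathcal Q}\xi(t,b)\,B(b^+,k).
$$
\end{lemma}

\begin{proof}
For $l\in[t,b]$ we have $e^{(t)}_l=e_l+\sum_{j\in P(l)\setminus[t,b]}y_j(e)$. As the reach and $l$ vary, the agents $j$ in these sums are the last agents of the reaches in $\mathcal Q$, except for $k$, and each occurs once. Since $B(l,b)B(b^+,k)=B(l,k)$, we get
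$$
\sum_{[t,b]\in\mathcal Q}B(b^+,k)\sum_{l\in[t,b]}e^{(t)}_lB(l,b)=y^\alpha_k(e)+\sum_{[t,b]\in\mathcal Q,\ b\ne k}y_b(e)B(b^+,k).
$$
Subtract this from $\sum_{[t,b]\in\mathcal Q}y_b(e)B(b^+,k)$.
\end{proof}

\subsection*{Proof of Theorem \ref{t1}}

\begin{proof}
(a) For the upper bound, let $\alpha_j=R_j(\one_j)$, so that $y_j(\one_j)=1-\alpha_j$ and $\alpha_n=1$. The profiles $e^{(j)}$ and $d_j(e)\one_j$ differ only on $D(j)\setminus\{j\}$, and $d_j(e)\le E_j$. Applying (PI), (UI) and (SI) in turn gives
$$
|\xi(j,j)|=|y_j(e)-(1-\alpha_j)d_j(e)|\le(\eps_{PI}+\eps_{UI}+\eps_{SI})E_j.
$$
For $k\ne n$ we have $\sum_{j\in U(k)}E_j=\sum_{l\in U(k)}e_l\,|[l,k]|\le hE_k$. The bound follows from Lemma \ref{tele}, applied to the partition into singletons.

For the lower bound, choose $\alpha$ with $\Delta(R,R^\alpha)=\Delta(R)=:c$. By \eqref{geo}, $R^\alpha$ has zero defect in (SI) and (UI). Its sub-basin totals satisfy $A^\alpha_k=(1-\alpha_k)\sum_{j\in P(k)}A^\alpha_j+\alpha_kE_k$, so by induction it has zero defect in (FM) too. By the triangle inequality, these three defects of $R$ are at most $2c$.

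Now let $k\in D(i)$ and $J=\{j\notin D(i):j^+\in[i,k]\}$. By \eqref{geo},
$$
y^\alpha_k(e^{(i)})-y^\alpha_k(e)=\sum_{j\in J}\bigl(y_j(e)-y^\alpha_j(e)\bigr)B(j^+,k),
$$
where $e^{(i)}$ is the residual profile under $R$. The sets $U(j)$, $j\in J$, are disjoint subsets of $U(k)$, so this sum is at most $cE_k$ in absolute value. Replacing $y^\alpha_k$ by $y_k$ at the two profiles costs at most $2cE_k$. Hence $\eps_{PI}\le3c$.

(b) Let $p_1,\dots,p_h,n$ be a longest course. The agents other than $p_2,\dots,p_h$ and $n$ receive nothing. For $r\ge2$, let $z_r$ be the outflow of $p_{r-1}$, and let $w_r=d_{p_r}-z_r$. Agent $p_r$ receives the following share of $d_{p_r}$:
$$
\eps\ \text{ if }z_r=0,\qquad 0\ \text{ if }z_r>0\text{ and }w_r>0,\qquad 2\eps\ \text{ if }z_r>0\text{ and }w_r=0.
$$
This rule satisfies scale invariance and upstream invariance.

Compare $e$ with $e^{(i)}$. Along $D(i)$, outflows agree until we meet the first of $p_2,\dots,p_h$, say $p_r$. (If we meet none, they all agree.) Agent $p_r$ has the same disposable inflow at both profiles. Its share is unchanged if $p_{r-1}\in D(i)$, and becomes $\eps$ otherwise. Its outflow thus changes by at most $\eps E_{p_r}$. For $q>r$, the number $w_q$ is unchanged. As all shares are below $1$, $z_q$ is positive at one profile if and only if it is positive at the other. The later shares are therefore unchanged, and the discrepancy does not grow. Hence $\eps_{PI}\le\eps$.

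At $\one_{p_1}$, the outflow of $p_h$ is $(1-2\eps)^{h-1}$. At $\one_{p_1}+\eta\sum_{r\ge2}\one_{p_r}$, with $\eta>0$, it equals the natural flow. Letting $\eta\to0$, we find that for every $\alpha$ both $(1-2\eps)^{h-1}$ and $1$ are within $\Delta(R,R^\alpha)$ of $B(p_1,p_h)$. This gives the bound.
\end{proof}

\subsection*{Proof of Theorem \ref{t2}(a)}

Fix a rule whose four defects are at most $\eps$. We use three lemmas. The first selects the geometric rule, the second bounds the error on one reach, and the third partitions a sub-basin into suitable reaches.

\begin{lemma}\label{single}
There is $\alpha$ such that $|y_k(\one_j)-B(j,k)|\le18\eps$ for all $k\ne n$ and all $j\in U(k)$.
\end{lemma}

\begin{proof}
Let $K(j,k)=y_k(\one_j)\in[0,1]$ and $\tau=2\eps$. For $l\in[j,k]\setminus\{k\}$, the residual profile $(\one_j)^{(l^+)}$ is $K(j,l)\one_{l^+}$. By (PI) and (SI),
\begin{equation}\label{mult}
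|K(j,k)-K(j,l)K(l^+,k)|\le\tau.
\end{equation}

We divide $N\setminus\{n\}$ into blocks, each ending at an \emph{anchor}. The first anchors are the predecessors of $n$. Given an anchor $a$, put $M_a(a^+)=1$ and $M_a(j)=\min_{l\in[j,a]}K(l,a)$ for $j\in U(a)$. Then $M_a$ is nondecreasing downstream. By \eqref{mult}, $K(j,a)\le K(l,a)+\tau$ for all $l\in[j,a]$, so
\begin{equation}\label{min}
0\le K(j,a)-M_a(j)\le\tau.
\end{equation}
The \emph{block} of $a$ is $\{j\in U(a):M_a(j^+)\ge\frac12\}$. It contains $a$, and it contains $[j,a]$ whenever it contains $j$. Each $c\in U(a)$ outside the block whose successor is in the block becomes a new anchor. For such an agent, $M_a(c^+)<\frac12$. Repeating the construction partitions $N\setminus\{n\}$ into blocks.

For $j$ in the block of $a$, define $1-\alpha_j=M_a(j)/M_a(j^+)\in[0,1]$, and let $\alpha_n=1$. If $j\in U(k)$ and both agents are in the block of $a$, then $B(j,k)=M_a(j)/M_a(k^+)$. We now bound $G(j,k)=|K(j,k)-B(j,k)|$.

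Suppose first that $j$ and $k$ are in the block of $a$. If $k=a$, then $G(j,a)\le\tau$ by \eqref{min}. If $k\ne a$, then
\begin{align*}
K(j,k)M_a(k^+)-M_a(j)={}&[K(j,k)K(k^+,a)-K(j,a)]+[K(j,a)-M_a(j)]\\
&+K(j,k)[M_a(k^+)-K(k^+,a)].
\end{align*}
The three terms lie in $[-\tau,\tau]$, $[0,\tau]$ and $[-\tau,0]$, respectively. Dividing by $M_a(k^+)\ge\frac12$ gives $G(j,k)\le4\tau$.

Suppose next that $j$ is outside the block of $k$. Let $c$ be the last agent of $[j,k]$ outside that block. Then $c$ is an anchor, and \eqref{mult} gives
\begin{equation}\label{cross}
G(j,k)\le\tau+G(c^+,k)+B(c^+,k)\,G(j,c).
\end{equation}
If $k$ is an anchor, then $G(c^+,k)\le\tau$ and $B(c^+,k)=M_k(c^+)<\frac12$, so $G(j,k)\le2\tau+\frac12G(j,c)$. By induction on the number of blocks that meet $[j,k]$, we get $G(j,k)\le4\tau$ whenever $k$ is an anchor. For arbitrary $k$, \eqref{cross} now yields $G(j,k)\le\tau+4\tau+4\tau=18\eps$.
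\end{proof}

For the rest of this proof, $\alpha$ is the vector given by Lemma \ref{single}.

\begin{lemma}\label{reach}
For every profile $e$ and every reach $[t,b]$ with $b\ne n$,
$$
|\xi(t,b)|\le22\eps E_b+(E_b-E_t)\bigl(1-B(t,b)\bigr).
$$
\end{lemma}

\begin{proof}
Let $w$ agree with $e^{(t)}$ on $[t,b]$ and be zero elsewhere, and let $W=\sum_lw_l$. Outflows never exceed natural flows, so $W\le E_b$ and $W-w_t\le E_b-E_t$. The profiles $w$ and $e^{(t)}$ differ only on $D(b)\setminus\{b\}$. By (PI) and (UI),
\begin{equation}\label{loc}
|y_b(e)-y_b(w)|\le2\eps E_b.
\end{equation}

Write $q=1-B(t,b)$. By (SI) and Lemma \ref{single}, $|A_b(r\one_t)-rq|\le19\eps r$ for all $r\ge0$. At every agent, the natural flow of $w$ lies between those of $w_t\one_t$ and $W\one_t$. Two applications of (FM) give
$$
w_tq-20\eps W\le A_b(w)\le Wq+20\eps W.
$$
The geometric total $A^\alpha_b(w)=\sum_{l\in[t,b]}w_l(1-B(l,b))$ lies in $[w_tq,Wq]$. Hence
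$$
|y_b(w)-y^\alpha_b(w)|\le20\eps W+(W-w_t)q.
$$
Since $\xi(t,b)=y_b(e)-y^\alpha_b(w)$, the claim follows from \eqref{loc}.
\end{proof}

\begin{lemma}\label{part}
For every profile $e$, every $k\neq n$ and every $\theta\in(0,1]$, there is a partition $\mathcal Q$ of $U(k)$ into reaches such that
$$
E_t\ge(1-\theta)E_b\ \text{ for all }[t,b]\in\mathcal Q,\qquad\text{and}\qquad\sum_{[t,b]\in\mathcal Q}E_b\le\kappa_\theta(k)E_k.
$$
\end{lemma}

\begin{proof}
For each agent $j$ that is not a headwater, choose a predecessor $j^-$ with the largest value of $\kappa_\theta$, and let $\ell_j=E_j-E_{j^-}$. For a headwater, let $\ell_j=E_j$. Put $c_j=\min\{E_j,\ell_j/\theta\}$, so that $c_j\ge\ell_j$.

Let $u\ge v$ be the numbers used in \eqref{kappa} at $j$, and let $g=u-v$. The predecessors other than $j^-$ have values at most $v$ and total natural flow at most $\ell_j$. Therefore $\sum_{i\in P(j)}\kappa_\theta(i)E_i\le uE_j-g\ell_j$, which also holds at a headwater. It follows that
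$$
\kappa_\theta(j)E_j-\sum_{i\in P(j)}\kappa_\theta(i)E_i\ge\max\{0,1-\theta g\}E_j+g\ell_j.
$$
If $\theta g\le1$, the right side is a convex combination of $E_j$ and $\ell_j/\theta$. Otherwise it is at least $\ell_j/\theta$. In both cases it is at least $c_j$. Summing over $U(k)$, we obtain
\begin{equation}\label{budget}
\sum_{j\in U(k)}c_j\le\kappa_\theta(k)E_k.
\end{equation}

The links from $j^-$ to $j$ divide $U(k)$ into paths, each starting at a headwater. On each path, let $b$ be the last agent, and let $t$ be the most upstream agent with $E_t\ge(1-\theta)E_b$. Put $[t,b]$ in $\mathcal Q$, delete it, and repeat on what is left of the path.

By \eqref{budget}, it suffices to show that $E_b\le\sum_{j\in[t,b]}c_j$ for each of these reaches. If $c_j=E_j$ for some $j\in[t,b]$, the sum is at least $E_j+\sum_{l\in[j,b]\setminus\{j\}}\ell_l=E_b$. Otherwise $t$ is not a headwater, and the sum equals $(E_b-E_{t^-})/\theta$. This exceeds $E_b$, because $E_{t^-}<(1-\theta)E_b$.
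\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(a)]
Distances never exceed $1$, so we may assume $\theta\le\frac12$. Fix $e$ and $k\ne n$, and take $\mathcal Q$ from Lemma \ref{part}. Each of its reaches satisfies $E_b-E_t\le\theta E_b\le2\theta E_t$. By Lemmas \ref{tele}, \ref{reach} and \ref{part},
$$
|y_k(e)-y^\alpha_k(e)|\le22\eps\kappa_\theta E_k+2\theta\sum_{[t,b]\in\mathcal Q}E_t\bigl(B(b^+,k)-B(t,k)\bigr).
$$
In the last sum, the coefficient of $e_j$ is the total of $B(b^+,k)-B(t,k)$ over the reaches with $j\in U(t)$. These reaches are disjoint subpaths of $[j,k]$. Along $[j,k^+]$, the function $B(\cdot,k)$ is nondecreasing and takes values in $[0,1]$. The coefficient is thus at most $1$, and the sum is at most $E_k$. As $\alpha$ depends on neither $e$ nor $k$, we conclude that $\Delta(R,R^\alpha)\le22\eps\kappa_\theta+2\theta$.
\end{proof}

\subsection*{Proof of Theorem \ref{t2}(b)}

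\begin{proof}
Write $\theta^*=\theta^*(\eps)>0$. The upper bound is trivial if $\theta^*=1$. Otherwise $\eps\kappa_{\theta^*}=\theta^*$, and it follows from part (a).

For the lower bound, let $\theta=\theta^*/2\le\frac12$. Write $\kappa(k)$ and $\kappa$ for $\kappa_\theta(k)$ and $\kappa_\theta$, and set
$$
\gamma=\frac1{2\kappa},\qquad\delta=\gamma\theta,\qquad\beta=1-\gamma+\delta.
$$
Since $\theta\le\theta^*\le\eps\kappa_{\theta^*}\le\eps\kappa$, we have $\delta\le\eps$. Also $\frac12\le1-\gamma\le\beta\le1$.

\medskip
\emph{Step 1. The rule.} Call $k\ne n$ \emph{active} if it is not a headwater and $\kappa(k)>u$ in \eqref{kappa}. In that case $\kappa(k)=1+(1-\theta)u+\theta v$. An active agent receives
$$
R_k=\gamma\max\Bigl\{\max_{j\in P(k)}y_j,\ (1-\theta)d_k\Bigr\}\in[0,d_k].
$$
The mouth receives $d_n$, and all other agents receive nothing. Each $R_k$ is continuous, is homogeneous of degree one, and depends only on the inflows in $U(k)$. Thus $\eps_{SI}=\eps_{UI}=0$.

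Let $S=\sum_{j\in P(k)}A_j$. For an inactive $k\ne n$, $A_k=S$. For an active $k$, $A_k$ is the largest of the numbers
$$
S+\gamma(E_j-A_j)\quad(j\in P(k))\qquad\text{and}\qquad S+\gamma(1-\theta)(E_k-S).
$$
Each of them is nondecreasing in the natural flows and in the totals $A_j$, $j\in P(k)$. By induction, and since $A_n=E_n$, we get $\eps_{FM}=0$.

\medskip
\emph{Step 2. The defect $\eps_{PI}$ is at most $\delta$.} Fix $e$ and $i$, and let $w=e^{(i)}$. Take $l\in D(i)\setminus\{n\}$. Let $z$ and $z'$ be the outflows, at $e$ and at $w$, of the predecessor of $l$ in $D(i)$; if $l=i$, let both be zero. The disposable inflows of $l$ are then $z+w_l$ and $z'+w_l$. Define
$$
F(x)=x+w_l-\gamma\max\{x,(1-\theta)(x+w_l)\}
$$
if $l$ is active, and $F(x)=x+w_l$ otherwise. All slopes of $F$ lie in $[0,1]$.

At $w$, the predecessors of $l$ outside $D(i)$ release nothing, so $y_l(w)=F(z')$. At $e$, each of them releases at most $w_l$, so
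$$
|y_l(e)-F(z)|\le\gamma\max\{0,\ w_l-(1-\theta)(z+w_l)\}\le\delta w_l.
$$
Hence $|y_l(e)-y_l(w)|\le|z-z'|+\delta w_l$. Summing along $[i,k]$ gives $|y_k(e)-y_k(w)|\le\delta E_k(w)\le\delta E_k(e)$ for every $k\in D(i)\setminus\{n\}$.

\medskip
\emph{Step 3. The rule is far from additive.} For each $k\ne n$ we construct a profile $f^k$, supported on $U(k)$ and with $y_k(f^k)=1$, such that
\begin{equation}\label{ind}
m_k:=\sum_lf^k_l\le1+2\gamma\kappa(k),\qquad g_k:=1-\sum_lf^k_l\,y_k(\one_l)\ge\frac\delta2\bigl(\kappa(k)-1\bigr).
\end{equation}
For a headwater, take $f^k=\one_k$. Otherwise, let $i$ be a predecessor with $\kappa(i)=u$. If $k$ is inactive, take $f^k=f^i$; then $m_k=m_i$, $g_k=g_i$ and $\kappa(k)=\kappa(i)$.

Suppose $k$ is active. If it has another predecessor, choose one, $j\ne i$, with $\kappa(j)=v$, and let $f'=f^j$. If not, then $v=0$, and we let $f'=\one_k$. Define
$$
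f^k=\bigl((1-\theta)f^i+\theta f'\bigr)/\beta.
$$
At this profile $d_k=1/\beta$. As $\theta\le\frac12$, the largest outflow of a predecessor is $(1-\theta)/\beta$. Hence $y_k(f^k)=(1-\gamma(1-\theta))/\beta=1$.

The total inflow of $f'$ is at most $1+2\gamma v$. Using $\beta\ge1-\gamma$, and then $\gamma\kappa(k)\le\frac12$, we obtain
$$
m_k\le\frac{1+2\gamma(\kappa(k)-1)}{1-\gamma}\le1+2\gamma\kappa(k).
$$

To bound $g_k$, note that $y_k(\one_k)=\beta$. At a profile $\one_l$ with $l\in U(k)\setminus\{k\}$, agent $k$ releases the share $1-\gamma$ of what reaches it. Let
$$
\varphi(x)=1-\frac{1-\gamma}\beta(1-x)=x+\frac\delta\beta(1-x).
$$
This function is increasing, and $\varphi(x)\ge x+\delta/2$ for $x\le\frac12$. Note also that $\delta\kappa/2\le\frac12$. If $f'=f^j$, then
$$
g_k=\varphi\bigl((1-\theta)g_i+\theta g_j\bigr)\ge\varphi\Bigl(\frac\delta2(\kappa(k)-2)\Bigr)\ge\frac\delta2(\kappa(k)-1).
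$$
If $f'=\one_k$, then
$$
g_k=(1-\theta)\varphi(g_i)\ge(1-\theta)\varphi\Bigl(\frac\delta2(u-1)\Bigr)\ge\frac\delta2(1-\theta)u=\frac\delta2(\kappa(k)-1).
$$
This proves \eqref{ind}.

\medskip
\emph{Step 4. Conclusion.} Choose $k\ne n$ with $\kappa(k)=\kappa$. Then $m_k\le2$. Let $\alpha$ be arbitrary. Since $y^\alpha_k$ is linear, both $y_k(f^k)=1$ and $\sum_lf^k_ly_k(\one_l)=1-g_k$ are within $m_k\Delta(R,R^\alpha)$ of $y^\alpha_k(f^k)$. Hence
$$
\Delta(R)\ge\frac{g_k}{2m_k}\ge\frac{\delta(\kappa-1)}8=\frac\theta{16}\cdot\frac{\kappa-1}\kappa.
$$
As $h\ge2$, some agent other than the mouth has a predecessor, so $\kappa\ge2-\theta\ge\frac32$. Therefore $\Delta(R)\ge\theta/48=\theta^*/96$.
\end{proof}

\subsection*{Proof of Theorem \ref{t3}}

\begin{proof}
We first show by induction that $\kappa_\theta(k)\le\kappa_1(k)/\theta$ for $\theta\in(0,1]$. Let $r=\kappa_1(k)$. By \eqref{kappa}, the two largest values of $\kappa_1$ among the predecessors of $k$ are at most $r$ and $r-1$. In the recursion for $\kappa_\theta(k)$ we thus have $u\le r/\theta$ and $v\le(r-1)/\theta$. It follows that $1+(1-\theta)u+\theta v\le r/\theta$, as required.

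By Theorem \ref{t2}(a), $\omega(\eps)\le22s\eps/\theta+2\theta$. If $11s\eps\le1$, the choice $\theta=\sqrt{11s\eps}$ gives $\omega(\eps)\le4\sqrt{11s\eps}\le14\sqrt{s\eps}$. Otherwise $14\sqrt{s\eps}>1$, and there is nothing to prove. On a linear basin $s=1$, and Theorem \ref{t1}(a) also gives $\omega(\eps)\le3(n-1)\eps$. This proves both upper bounds.

For the lower bounds, fix $L\ge2$. Let $T_1$ be a path of $L$ agents. For $r\ge2$, let $T_r$ be a path of $L$ agents, with two copies of $T_{r-1}$ discharging into its first agent and one copy into each of the others. Consider the basin formed by $T_s$ followed by a mouth. Its length is at least $2$.

Let $\lambda_1=1$ and $\lambda_{l+1}=1+(1-\theta)\lambda_l$, a nondecreasing sequence. By induction, \eqref{kappa} gives the $l$-th agent on the main path of $T_r$ the value $(r-1)\lambda_L+\lambda_l$. Taking $\theta=1$ shows that the basin has order $s$. For $\theta>0$,
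$$
\kappa_\theta=s\,\frac{1-(1-\theta)^L}\theta\ge s\,\frac{1-\exp(-L\theta)}{\theta}\ge\frac s2\min\Bigl\{L,\frac1\theta\Bigr\}.
$$
If $s\eps\le1$, then $\theta_0=\frac12\min\{sL\eps,\sqrt{s\eps}\}$ lies in $(0,1]$ and satisfies $\theta_0\le\eps\kappa_{\theta_0}$. By Theorem \ref{t2}(b),
$$
\omega(\eps)\ge\tfrac1{192}\min\{sL\eps,\sqrt{s\eps}\}.
$$
Taking $L$ large gives (a). Taking $s=1$ and $L=n-1$ gives (b).
\end{proof}

\subsection*{Proof of Corollary \ref{c2}}

\begin{proof}
The conditions are sufficient by Theorems \ref{t1}(a) and \ref{t3}(a). For necessity, fix $\eps\in(0,\frac12)$. If the lengths are unbounded, Theorem \ref{t1}(b) gives a basin in the class and a rule with invariance defects at most $\eps$ and $\Delta(R)>\frac14$. If the orders are unbounded, some basin in the class has $s\ge1/\eps$. There $h\ge s\ge2$ and $\theta^*(\eps)=1$, so $\omega(\eps)\ge\frac1{96}$ by Theorem \ref{t2}(b).
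\end{proof}

\end{document}
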